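# Convergence of monotone schemes for uniformly elliptic Bellman equations in arbitrary bounded open sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Barles and Souganidis assumes a strong comparison principle. For Dirichlet problems this restricts the domain, even for Laplace's equation. We remove the assumption for uniformly elliptic Bellman equations with Lipschitz coefficients, in an arbitrary bounded open set. The scheme is any monotone and stable one that has a stencil of radius $h$ and is consistent, at an algebraic rate, on quadratic polynomials. The boundary data are imposed at the nodes within a distance $\delta\to0$ of the complement. If the problem has a solution that is continuous up to the boundary, the scheme converges uniformly as soon as $\delta\ge M_0h$, where $M_0$ does not depend on the domain. If $h/\delta\to0$, the scheme converges locally uniformly to Wiener's generalized solution, whether or not a continuous solution exists.

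## 0. Introduction

We prove the convergence of monotone approximations to the Dirichlet problem for uniformly elliptic Bellman equations, with no hypothesis on the boundary. Our starting point is Theorem 2.1 of Barles and Souganidis [5]. It gives convergence of monotone, stable and consistent schemes under *strong uniqueness*, that is, comparison between semicontinuous sub- and supersolutions which satisfy the boundary condition only in a relaxed sense. Its authors single out this hypothesis as the limitation of the method.

Strong uniqueness holds in smooth domains under suitable nondegeneracy conditions [4,5]. It fails for Laplace's equation in a slit disc, although there the problem has a continuous solution. It also fails for the data in Lebesgue's spine example, where there is no continuous solution. See [13] for other failures.

The later results for nonlinear equations that we know of either keep this hypothesis [11] or replace it by a condition on the boundary. Geometric conditions or barriers are used by Kuo and Trudinger [17] and by Dong and Krylov [12]. Regular boundaries are required in the error estimates of Caffarelli and Souganidis [7] and Krylov [16]. For the $p$-Laplacian, del Teso, Manfredi and Parviainen [10] reach Lipschitz domains, while Peres and Sheffield [21] assume a regularity property of the discrete game itself. Grid approximations of Laplace's equation in rough domains go back to Phillips and Wiener [22], but in that case linear potential theory is available.

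Here is a special case of our result. Let $\Omega\subset\mathbb R^N$ be bounded and open, let $g$ be bounded and uniformly continuous on $\mathbb R^N$, and let $a_i^\alpha$ be constants in $[\lambda,\Lambda]\subset(0,\infty)$. Consider

$$\sup_\alpha\Big\{-\sum_i a_i^\alpha u_{x_ix_i}\Big\}=1\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{0.1}$$

Define $u^h$ on $h\mathbb Z^N$ by

$$\sup_\alpha\Big\{-\sum_i a_i^\alpha\,\frac{u^h(x+he_i)-2u^h(x)+u^h(x-he_i)}{h^2}\Big\}=1$$

at the nodes with $\operatorname{dist}(x,\mathbb R^N\setminus\Omega)>\delta$, and by $u^h=g$ at the others.

**Theorem.** *There is $M_0=M_0(N,\lambda,\Lambda)$ with the following property. If (0.1) has a solution $u\in C(\overline\Omega)$ and $\delta=M_0h$, then $u^h\to u$ uniformly. If instead $\delta\to0$ and $h/\delta\to0$, then, for every $\Omega$, $u^h$ converges locally uniformly to the generalized solution of (0.1).*

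Thus the mere existence of a solution replaces strong uniqueness. A layer whose width is at least of order $h$ is necessary (Example 3). We treat fewer equations than [5]: Isaacs equations and degenerate or parabolic equations are not covered.

The difficulty is the following. At distance $d$ from the boundary, interior estimates bound the truncation error of the exact solution only by $h^\theta d^{-2-\theta}$, which is very large when $d$ is comparable with $h$. In a general domain no explicit barrier absorbs this error. We absorb it by a sum of small corrections, one for each scale. Where the solution lies above the boundary data, the corrections are mollifications of the solution. Where it lies below, they are capacitary potentials of pieces of the complement. In each case we show that the strictness gained controls the derivatives in the truncation error.

Several ingredients are borrowed. Mollifying subsolutions of convex equations is Krylov's device [15]. The decay estimates follow Caffarelli's perturbation method [6] and resemble the potential estimates of [14]. The separation of positive and negative phases is a Hölder analogue of an idea in [1]. Generalized solutions and potentials for fully nonlinear equations are studied in [3,18].

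Section 1 describes the equation and its generalized solution. Section 2 states the convergence theorem and reduces it to the existence of a corrector, which is constructed in Section 3. Section 4 contains examples.

## 1. Generalized solutions of the Dirichlet problem

Let $\Omega\subset\mathbb R^N$ be bounded and open. Let $\mathcal B$ be a ball of radius $\operatorname{diam}\Omega+1$ centred in $\Omega$. For an open set $D$ write $d_D=\operatorname{dist}(\cdot,\mathbb R^N\setminus D)$, and put $\Omega_\delta=\{d_\Omega>\delta\}$. We consider

$$F[u]:=\sup_{\alpha}\{-L^\alpha u-f^\alpha\}=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1.1}$$

where $L^\alpha u=\operatorname{tr}(a^\alpha D^2u)+b^\alpha\cdot Du-c^\alpha u$. The function $g$ is bounded and uniformly continuous on $\mathbb R^N$. We assume that, on $\mathbb R^N$ and for all $\alpha$,

$$a^\alpha\ge\lambda I,\quad c^\alpha\ge0,\quad \|a^\alpha\|_{C^{0,1}}+\|b^\alpha\|_{C^{0,1}}+\|c^\alpha\|_{C^{0,1}}+\|f^\alpha\|_{C^{0,1}}\le\Lambda, \tag{1.2}$$

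with $\lambda>0$. Differential inequalities are meant in the viscosity sense [8].

Let $\mathcal P^+[w]$ and $\mathcal P^-[w]$ be the supremum and the infimum of $-\operatorname{tr}(aD^2w)-b\cdot Dw$ over $\lambda I\le a\le\Lambda I$ and $|b|\le\Lambda$. Fix a smooth $\Psi$ with $\Psi\ge1$ and $\mathcal P^-[\Psi]\ge1$ on $\mathcal B$; a constant minus an exponential will do. Then

$$F[w-\varepsilon\Psi]+\varepsilon\le F[w]\le F[w+\varepsilon\Psi]-\varepsilon\qquad(\varepsilon\ge0). \tag{1.3}$$

Hence the ordinary comparison principle holds in open subsets of $\mathcal B$. Fix also $k=k(N,\lambda,\Lambda)\ge1$ such that

$$\mathcal P^+[\,|x|^{-k}]\le-|x|^{-k-2}\qquad(0<|x|\le2). \tag{1.4}$$

By Perron's method [8], the Dirichlet problem has a unique continuous solution in any open subset of $\mathcal B$ that satisfies an exterior sphere condition.

We use four known estimates. In them $r\le2$, the symbol $\langle w\rangle_r$ denotes the average of $w$ over $B_r$, and constants depend on $N,\lambda,\Lambda$ and the parameters indicated.

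**(E1)** *Weak Harnack inequality and local maximum principle* ([6, Theorem 4.8], [24]). There is $s\in(0,1)$ such that, for continuous $w\ge0$ in $B_r$ and $\varrho<1$,

$$\mathcal P^+[w]\ge-A\ \Longrightarrow\ \langle w^s\rangle_{\varrho r}^{1/s}\le C_\varrho\Big(\inf_{B_{\varrho r}}w+Ar^2\Big),$$

$$\mathcal P^-[w]\le A\ \Longrightarrow\ \sup_{B_{\varrho r}}w\le C_\varrho\big(\langle w^s\rangle_r^{1/s}+Ar^2\big).$$

Together they give Harnack's inequality and interior Hölder estimates.

**(E2)** *The $W^{2,\varepsilon}$ estimate* ([19], [2, Proposition 3.1]). Given $\varepsilon>0$ and $\varrho<1$, there is $t$ with the following property. Let $w\ge0$ be continuous, with $\mathcal P^+[w]\ge0$ in $B_1$ and $\inf_{B_{1/2}}w\le1$. Then at each point of $B_\varrho$, outside a set of measure $\varepsilon$, $w$ is touched from below by a $C^2$ function whose first and second derivatives there are bounded by $t$. (The cited result concerns bounded functions and has no drift. Apply it to $1-e^{-w}-C|x|^2$ and use (E1).)

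**(E3)** *The Evans–Krylov–Schauder estimate* ([23]; see also [6, Chapters 6 and 8]). There is $\theta_0\in(0,1)$ such that the following holds for $0<\vartheta\le\theta_0$. If the $\hat f^\alpha$ are bounded in $C^{\vartheta}$ and $w$ is a continuous solution of $\sup_\alpha\{-L^\alpha w-\hat f^\alpha\}=0$ in $B_r$, then

$$\|w\|_{C^{2,\vartheta}(B_{r/2})}\le C_\vartheta\Big(r^{-2-\vartheta}\sup|w|+r^{-\vartheta}\sup\big|\inf_\alpha\hat f^\alpha\big|+\sup_\alpha[\hat f^\alpha]_\vartheta\Big).$$

**(E4)** *The $L^1$ estimate* [20]. If $\phi\in W^{2,2}(B_r)$ vanishes on $\partial B_r$, then $\|D\phi\|_{L^1}\le Cr\|\operatorname{div}(a^\alpha D\phi)\|_{L^1}$. For small $r$ the lower order terms can be absorbed, so that $\langle|\phi|+r|D\phi|\rangle_r\le Cr^2\langle|L^\alpha\phi|\rangle_r$.

As in [5], $\limsup^*w_n(x)$ denotes the upper limit of $w_n(y)$ as $n\to\infty$ and $y\to x$, and $\liminf_*$ the corresponding lower limit. The following is a form of Hartogs' lemma.

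**Lemma 1.1.** *Let $w_n$ be continuous and uniformly bounded above near $x_0$, with $\mathcal P^-[w_n]\le A$. Let $\bar w=\limsup^*w_n$ be finite at $x_0$, and let $\eta>0$.*

(a) *If $w_n(x_n)\to\bar w(x_0)$ for some $x_n\to x_0$, then*
$$\lim_{r\to0}\limsup_{n\to\infty}\frac{|B_r(x_0)\cap\{w_n<\bar w(x_0)-\eta\}|}{|B_r|}=0 .$$

(b) *If $w_n\to w$ pointwise, then $\{w\ge\bar w(x_0)-\eta\}$ has density one at $x_0$.*

**Proof.** Given $\varepsilon>0$, for small $r$ and large $n$ the function $\bar w(x_0)+\varepsilon-w_n$ is nonnegative in $B_{2r}(x_0)$ and is at most $2\varepsilon$ at $x_n$. By (E1), the quotient in (a) is at most $C((\varepsilon+Ar^2)/\eta)^s$. For (b), apply (a) to a subsequence and use Fatou's lemma. □

The set $\Omega_\delta$ has an exterior sphere of radius $\delta$ at each boundary point. Let $U_\delta$ be the continuous function which solves $F[U_\delta]=0$ in $\Omega_\delta$ and equals $g$ elsewhere. By (1.3), $U_\delta$ is bounded independently of $\delta$. We identify the limit of the scheme through Wiener's exhaustion procedure [25], and include a proof that it applies here.

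**Proposition 1.2.** *As $\delta\to0$, $U_\delta$ converges locally uniformly in $\Omega$ to a solution $U$ of $F[U]=0$.*

We call $U$ the *generalized solution* of (1.1). By comparison, it depends only on $g|_{\partial\Omega}$, and it is the solution in $C(\overline\Omega)$ whenever there is one.

**Proof.** By comparison we may assume that $g$ is smooth and then, changing $f^\alpha$, that $g=0$. Then $U_\delta^+$ and $U_\delta^-$ satisfy $\mathcal P^-\le C$ in $\mathbb R^N$. By (E3) it suffices to show that $u\le v$ for any two locally uniform limits $u=\lim u_n$ and $v=\lim v_n$ of sequences $U_{\delta_n}$ with $\delta_n\to0$.

Suppose that $m=\sup_\Omega(u-v-\varepsilon\Psi)>0$ for some $\varepsilon>0$. By (1.3) the supremum is not attained, so it is approached at some $x_0\in\partial\Omega$. Put $m'=m+\varepsilon\Psi(x_0)=\limsup_{x\to x_0}(u-v)$.

The numbers $\limsup_{x\to x_0}u$ and $\limsup_{x\to x_0}(-v)$ cannot both be at least $m'$. If they were, Lemma 1.1(b), applied to $u_n^+$ and $v_n^-$, would show that $\{u\ge3m'/4\}$ and $\{v\le-3m'/4\}$ both have density one at $x_0$. This contradicts the definition of $m'$.

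Suppose that $\limsup_{x\to x_0}(-v)<m'$. Choose $\eta\in(0,m)$ and a ball $B$ about $x_0$ such that $v+\varepsilon\Psi+m-\eta>0$ in $B\cap\Omega$. Let
$$z_n=(u_n-v-\varepsilon\Psi-m+\eta)^+\ \text{ in }B\cap\Omega,\qquad z_n=0\ \text{ in }B\setminus\Omega .$$
Since $z_n$ vanishes wherever $u_n$ does, it is continuous, and $\mathcal P^-[z_n]\le-\varepsilon$ where $z_n>0$. Its pointwise limit is at most $\eta$. By Lemma 1.1(b), $\limsup^*z_n\le\eta$ in $B$, and equality holds at $x_0$.

For every $\iota>0$, therefore, $z_n-\iota|x-x_0|^2$ has a positive local maximum for some $n$. There $\mathcal P^-[\iota|x-x_0|^2]\le-\varepsilon$, which is false for small $\iota$. In the other case the same argument applies to $(u-v_n-\varepsilon\Psi-m+\eta)^+$. □

## 2. The convergence result

For $0<h\le1$ let $\mathcal G_h\subset\overline\Omega$ be a set of nodes. It may be a grid or, as in [5], all of $\overline\Omega$. Given $\delta=\delta(h)\in(0,1]$, we consider

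$$S(h,x,u^h(x),u^h)=0\ \text{ in }\mathcal G_h\cap\Omega_\delta,\qquad u^h=g\ \text{ in }\mathcal G_h\setminus\Omega_\delta . \tag{2.1}$$

For each fixed $h$, the function $S(h,x,t,u)$ is assumed to be Lipschitz in $t$, uniformly in the other arguments. This serves only to deal with suprema that are not attained.

*Monotonicity*, with stencil radius $h$, means that

$$S(h,x,t,u)\le S(h,x,t,v)\quad\text{if } u\ge v\text{ on }\mathcal G_h\cap\overline B_h(x). \tag{2.2}$$

*Stability* means that

$$\text{(2.1) has a solution } u^h \text{ with } |u^h|\le C_s,\text{ where } C_s \text{ does not depend on } h. \tag{2.3}$$

*Consistency* is required only for quadratic polynomials $P$. With $|P|_x=|P(x)|+|DP(x)|+|D^2P|$, we assume that, for some $\theta_1>0$,

$$|S(h,x,P(x),P)-F[P](x)|\le C_0h^{\theta_1}(1+|P|_x)\qquad(x\in\mathcal G_h\cap\Omega_\delta). \tag{2.4}$$

A constant is called *universal* if it depends only on $N,\lambda,\Lambda,\theta_1$ and $C_0$.

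**Theorem 2.1.** *Let $\Omega$ be any bounded open set, and assume (1.2) and (2.2)–(2.4). There are universal constants $M_0$ and $\gamma>0$ such that the following hold.*

(i) *If (1.1) has a solution $u\in C(\overline\Omega)$, and $M_0h\le\delta\to0$, then $\sup_{\mathcal G_h}|u^h-u|\to0$.*

(ii) *If $\delta\to0$ and $h/\delta\to0$, then $\sup_{\mathcal G_h\cap K}|u^h-U|\to0$ for every compact $K\subset\Omega$, where $U$ is the generalized solution.*

(iii) *If $g\in C^3_b(\mathbb R^N)$, then*
$$\sup_{\mathcal G_h}|u^h-U_\delta|\le C\,(h/\delta)^\gamma ,$$
*where $C$ depends only on the universal parameters, $C_s$, $\|g\|_{C^3}$ and $\operatorname{diam}\Omega$.*

**Remark 2.1.** The set $\Omega$ may have slits, cusps, infinitely many components, or a boundary of positive measure. The scheme need not be convex or translation invariant. The point of (iii) is that only the ratio $h/\delta$ appears, however many holes the domain has.

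**Remark 2.2.** In (ii) the ratio $h/\delta$ may tend to zero arbitrarily slowly. We do not know whether a small fixed ratio suffices when no continuous solution exists.

We fix the exponents
$$\theta=\min\{\theta_1,\theta_0/2\},\qquad\sigma=\theta/(2k+2),$$
and write $\|\phi\|_x$ for the norm of $\phi$ in $C^{2,\theta}(\overline B_h(x))$.

The scheme enters the proof through one observation. Let $x\in\mathcal G_h\cap\Omega_\delta$. Say that $\phi$ *touches $u^h$ from above at $x$* if $\phi\ge u^h$ on $\mathcal G_h\cap\overline B_h(x)$ and $\phi(x)-u^h(x)\le\iota_h$. Here $\iota_h>0$ is so small that changing $t$ by $\iota_h$ changes $S$ by at most $h^\theta$. In that case

$$F[\phi](x)\le C_1h^\theta(1+\|\phi\|_x), \tag{2.5}$$

with $C_1$ universal. Indeed, the second order Taylor polynomial of $\phi$ at $x$, plus $Ch^\theta\|\phi\|_x|\cdot-x|^2$, lies above $\phi$ on $\overline B_h(x)$, and (2.2) and (2.4) apply to it. The symmetric inequality holds for touching from below.

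Theorem 2.1 follows from the next estimate, in which the supremum over an empty set is zero.

**Proposition 2.2.** *There are universal $M_1$ and $\nu$ with the following property. Let $D\subset\Omega$ be open and let $V\in C(\overline D)$ solve $F[V]=0$ in $D$. Let $\tilde g\in C^3_b(\mathbb R^N)$, $m>0$ and $0<\eta\le1$ satisfy*
$$|V-\tilde g|\le m\ \text{ in }D,\qquad|V-\tilde g|\le\eta m\ \text{ on }\partial D .$$
*If $\ell\ge M_1h$ and $\{d_D>2\ell\}\subset\Omega_\delta$, then*

$$\sup_{\mathcal G_h\cap D}|u^h-V|\le\sup_{\mathcal G_h\cap\{0<d_D\le2\ell\}}|u^h-V|+Cm\big(\eta+(h/\ell)^\theta\big)+C'\eta^{-\nu}h^\sigma . \tag{2.6}$$

*Here $C$ depends only on the universal parameters and $\operatorname{diam}\Omega$, and $C'$ depends in addition on $m$, $C_s$ and $\|\tilde g\|_{C^3}$.*

**Proof of Theorem 2.1.** For (i), take $M_0=2M_1$. Given $m>0$, choose a smooth $\tilde g$ with $|u-\tilde g|\le m$ on $\overline\Omega$. Apply (2.6) with $D=\Omega$, $V=u$, $\eta=1$ and $\ell=\delta/2$. Since $u^h=g$ where $d_\Omega\le\delta$, the error at those nodes tends to zero. Thus $\limsup_{h\to0}\sup_{\mathcal G_h}|u^h-u|\le2Cm$, and $m$ is arbitrary.

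For (ii) and (iii), choose $\tilde g\in C^3_b$ with $|g-\tilde g|\le\varepsilon\le1$; in (iii) take $\tilde g=g$ and $\varepsilon=0$. We may assume that $h/\delta$ is smaller than any given universal constant. For $y\notin\Omega$ let
$$\phi(z)=\tilde g(z)+\varepsilon+C_2\Big(1-\frac{(\delta-h)^k}{|z-y|^k}\Big),\qquad|z-y|\ge\delta-h .$$

We claim that $u^h\le\phi$ if $C_2$ is large, depending on $C_s$ and $\|\tilde g\|_{C^3}$. This is clear outside $\Omega_\delta$ and for $|z-y|\ge2\delta$. If $\xi=\sup(u^h-\phi)$ were positive, $\phi+\xi$ would touch $u^h$ from above at a node $z\in\Omega_\delta$ with $\delta<|z-y|<2\delta$. Then (1.4) and (2.5) would give
$$4^{-k-1}C_2\delta^{-2}\le C(h/\delta)^\theta C_2\delta^{-2}+C(1+C_s+\|\tilde g\|_{C^3}),$$
which is false. Comparison gives $U_\delta\le\phi$ in $\Omega_\delta$, and the lower bounds are symmetric.

Take $D=\Omega_\delta$ and $\ell=\sqrt{h\delta}$. At a node with $0<d_D\le2\ell$, choose $y$ to be a nearest point of the complement of $\Omega$. The bounds above give $|u^h-U_\delta|\le2\varepsilon+CC_2\sqrt{h/\delta}$ there. Now apply (2.6) to $V=U_\delta$, with a fixed $m\ge1$ independent of $\varepsilon$ and $\delta$, and any $\eta\in(0,1]$ with $\eta\ge\varepsilon$:
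$$\sup_{\mathcal G_h}|u^h-U_\delta|\le Cm\eta+C'\big((h/\delta)^{\theta/2}+\eta^{-\nu}h^\sigma\big).$$
For (iii) take $\gamma=\sigma/(1+\nu)$ and $\eta=h^\gamma$. For (ii) take $\eta=\varepsilon$, let $h\to0$ and then $\varepsilon\to0$, and use Proposition 1.2. □

Proposition 2.2 rests on the following statement, which does not involve the scheme. Let
$$G[w]=\sup_\alpha\{-L^\alpha w-\tilde f^\alpha\},\qquad A=1+\Lambda+\sup_\alpha\|\tilde f^\alpha\|_{C^{0,1}} .$$

**Proposition 2.3.** *There are universal $M_1$, $C$ and $r_*>0$ with the following property. Let $M_1h\le\ell\le r_0\le\min\{r_*,1/A\}$. Let $K^+,K^-$ be compact sets at distance at least $30r_0$ from each other, $K^-$ being a finite union of closed balls of diameter less than $h$. Let $v\in C^2(\mathcal B)$ satisfy*
$$|v|\le1,\qquad G[v]\le0\ \text{ outside }K^-,\qquad G[v]\ge0\ \text{ outside }K^+ .$$
*Then there is a function $\zeta$, defined within distance $1/2$ of $\Omega$, with $|\zeta|\le C(h/\ell)^\theta$, for which the following holds. For every $x\in\Omega$ with $\operatorname{dist}(x,K^+\cup K^-)\ge\ell$ there is $\varphi\in C^{2,\theta}(\overline B_h(x))$ with $\varphi\le\zeta$, $\varphi(x)=\zeta(x)$ and*

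$$G[v+\varphi](x)+C_1h^\theta(\|v\|_x+\|\varphi\|_x)\le C\big((h/\ell)^\theta+h^\sigma r_0^{-6}\big). \tag{2.7}$$

**Proof of Proposition 2.2.** *Step 1: relaxing the boundary condition.* Put $\tilde f^\alpha=(f^\alpha+L^\alpha\tilde g)/(4m)$, so that $F[\tilde g+4mw]=4mG[w]$. Choose $h'\in(0,h)$ such that $|V-\tilde g|\le2\eta m$ on $\overline D\cap\{d_D\le h'\}$. Let $v$ solve
$$G[v]+j\,(h'-d_D)^+\big[(v-\tfrac\eta8)^+-(-v-\tfrac\eta8)^+\big]=0\ \text{ in }\mathcal B,\qquad v=0\ \text{ on }\partial\mathcal B .$$
It exists by Perron's method, satisfies $|v|\le A\Psi$, and is $C^2$ by (E1) and (E3).

For $y\in\mathcal B\setminus D$, the function $\eta/4+4A(\max\Psi)|\cdot-y|^2/h'^2$ is a supersolution in $B_{h'/2}(y)\cap\mathcal B$ when $j$ is large, and its negative is a subsolution. We fix such a $j$. Then $|v|\le\eta/4$ outside $D$.

Let $K^\pm=\{d_D\le h',\ \pm v\ge\eta/8\}$. Then $G[v]\le0$ outside $K^-$ and $G[v]\ge0$ outside $K^+$. The function $W=\tilde g+4mv$ satisfies $\pm(W-V)\le2\eta m$ on $\partial D\cup(K^\mp\cap D)$. By comparison,

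$$|W-V|\le2\eta m\ \text{ in }D,\qquad\text{and hence}\quad|v|\le1\ \text{ in }\mathcal B. \tag{2.8}$$

*Step 2: $K^+$ and $K^-$ are far apart.* Extended by zero, $v^+$ and $v^-$ satisfy $\mathcal P^-\le A$ in $\mathbb R^N$. For balls with a common centre and $r\le1$, put $\Pi(r)=\sup_{B_r}v^+\cdot\sup_{B_r}v^-$.

One of the functions $v^\pm$ vanishes on half of $B_{r/2}$. Applying (E1) to the corresponding function $\sup_{B_r}v^\pm-v^\pm$ gives $\Pi(r/2)\le(1-c)\Pi(r)+CAr^2$. Thus $\Pi(r)\le CAr^\beta$ for a universal $\beta\in(0,1)$. If $B_r$ meets both $K^+$ and $K^-$, then $\Pi(r)\ge\eta^2/64$. Hence the two sets are at least $31r_0$ apart, where
$$r_0=c\,(\eta^2/A)^{1/\beta}\le\min\{r_*,1/A\}.$$

Set $\nu=12/\beta$. We may assume that $h$ is small and that $M_1h\le r_0$, since otherwise (2.6) holds with a large $C'$. Cover $K^-$ by finitely many closed balls of diameter less than $h$ centred in it, and replace $K^-$ by their union. Proposition 2.3 now applies with $\min\{\ell,r_0\}$ in place of $\ell$, and its conclusion holds at every point with $d_D>2\ell$. Both $|\zeta|$ and the right side of (2.7) are at most $C((h/\ell)^\theta+h^\sigma r_0^{-6})$.

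*Step 3: comparison with $u^h$.* For $\varepsilon>0$ let
$$\xi=\sup_{\mathcal G_h\cap D}\,(W+4m\zeta-\varepsilon\Psi-u^h).$$
Suppose that $\xi$ is positive and exceeds the supremum over the nodes with $d_D\le2\ell$. Then, at some node $x$ with $d_D>2\ell$, the function $W+4m\varphi-\varepsilon\Psi-\xi$ touches $u^h$ from below. Since $\xi\le C'$, (1.3) and (2.5) yield
$$\varepsilon\le4m\big\{G[v+\varphi](x)+C_1h^\theta(\|v\|_x+\|\varphi\|_x)\big\}+h^\theta(C'+C\varepsilon).$$
By (2.7), this is impossible if $\varepsilon=Cm(h/\ell)^\theta+C'\eta^{-\nu}h^\sigma$ with sufficiently large constants. Together with (2.8), this gives the required bound for $V-u^h$.

For $u^h-V$ we use $W-4m\zeta+\varepsilon\Psi$ in the same way. At the node $x$ we have $G[v]=0$, so convexity gives $G[v-\varphi]\ge-G[v+\varphi]$ there, and (2.7) applies again. □

## 3. Construction of the corrector

We now prove Proposition 2.3. Write $d^\pm=\operatorname{dist}(\cdot,K^\pm)$. Throughout, $x\in\Omega$ satisfies $d^\pm(x)\ge\ell$, and balls are centred at $x$ unless stated otherwise. For a small $\tau\in(0,1/8)$ put
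$$r_j=\tau^jr_0\quad(j\ge0),\qquad\mathcal R=\{r_j:\ r_j\ge\tau^2\ell/10\}.$$
The universal constants are chosen in this order: $\tau$, then $r_*\le1/40$, then a large constant $C_*$, and finally $M_1$. In particular we may assume that $h<r/4$ for all $r\in\mathcal R$.

### Near $K^+$

Let $\omega_r=r^{-N}\omega(\cdot/r)$ be a smooth, even, nonnegative mollifier, with $\omega$ supported in $\{|y|<1/2\}$ and positive on $\{|y|\le1/4\}$. Put $v_r=v*\omega_r$.

Suppose that $d^+(x)<2r_0$. The functions $\mu^\alpha=L^\alpha v+\tilde f^\alpha$ are then nonnegative in $B_{2r_0}$. Define
$$\mu_r=\inf_\alpha(\mu^\alpha*\omega_r)(x),\qquad\mathcal M=r_0^{-3}+\max_{r\in\mathcal R}r^{-\theta}\mu_r ,$$
and note that $A\le\mathcal M$.

**Lemma 3.1.** *If $\tau$ and then $r_*$ are small enough, then for all $r\in\mathcal R$*

$$\|v\|_x+\|v_r\|_x\le C\mathcal M,\qquad|G[v_r](x)+\mu_r|\le Cr\mathcal M. \tag{3.1}$$

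**Proof.** We first construct quadratic polynomials $P_j$, for $r_j\in\mathcal R$, such that

$$|P_j|_x\le\mathcal M,\qquad\big\langle|v-P_j|+r_j|D(v-P_j)|\big\rangle_{r_j}=y_j\,r_j^{2+\theta}\mathcal M,\qquad y_j\le C. \tag{3.2}$$

Take $P_0=0$. Since $|v|\le1$ and $L^\alpha v\ge-A$ in $B_{2r_0}$, Caccioppoli's inequality gives $r_0\langle|Dv|\rangle_{r_0}\le C$. Hence $y_0\le C$.

Given $P_j$, write $r=r_j$ and $t=(y_j+1)r^{2+\theta}\mathcal M$. Choose $\alpha$ with $(\mu^\alpha*\omega_r)(x)\le2r^\theta\mathcal M$. Solve $L^\alpha\phi=\mu^\alpha$ in $B_{r/4}$ with zero boundary values. By (E4),
$$\langle|\phi|+r|D\phi|\rangle_{r/4}\le Cr^{2+\theta}\mathcal M .$$

The function $w=v-\phi-P_j$ satisfies $\langle|w|+r|Dw|\rangle_{r/4}\le Ct$. Moreover $L^\alpha w=-\tilde f^\alpha-L^\alpha P_j$ has Lipschitz constant at most $C\mathcal M$. Integrating $L^\alpha w$ against a bump function, with one integration by parts, shows that $|L^\alpha w|\le Ct/r^2$ in $B_{r/4}$. The local maximum principle and the linear Schauder estimates then give
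$$|w|+r|Dw|+r^2|D^2w|+r^{2+2\theta}[D^2w]_{2\theta}\le Ct\quad\text{in }B_{r/8}.$$

Let $P_{j+1}-P_j$ be the second order Taylor polynomial of $w$ at $x$. With $C$ independent of $\tau$,
$$y_{j+1}\le C\tau^\theta(y_j+1)+C\tau^{-N-3},\qquad|P_{j+1}-P_j|_x\le C(y_j+1)r_j^\theta\mathcal M .$$
If $C\tau^\theta\le1/2$, the $y_j$ remain bounded. If $r_*$ is then small, the increments $|P_{j+1}-P_j|_x$ sum to at most $\mathcal M$. This proves (3.2).

Let $r=r_j$ and $P=P_j$. By (3.2), $|D^i((v-P)*\omega_r)|\le Cr^{2+\theta-i}\mathcal M$ in $B_{r/2}$ for $0\le i\le3$. Also $P*\omega_r-P$ is a constant of size at most $Cr^2\mathcal M$. Hence
$$\|v_r\|_x\le C\mathcal M,\qquad|G[v_r](x)-G[P](x)|\le Cr^\theta\mathcal M.$$

Next we estimate the commutator $L^\alpha v_r(x)-(L^\alpha v)*\omega_r(x)$ for arbitrary $\alpha$, writing $v=P+(v-P)$. Because the coefficients are Lipschitz, $P$ contributes at most $Cr\mathcal M$. After one integration by parts, $v-P$ contributes at most $C\langle|D(v-P)|+|v-P|\rangle_r\le Cr\mathcal M$. Finally, $|\tilde f^\alpha-\tilde f^\alpha*\omega_r|\le Ar$. Taking the infimum over $\alpha$ gives the second estimate in (3.1).

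It follows that $|G[P]|\le Cr^\theta\mathcal M$ in $B_r$. Take $r=\min\mathcal R<\ell$, so that $G[v]=0$ in $B_r$. Then $v-P$ solves the equation in (E3) with $\hat f^\alpha=\tilde f^\alpha+L^\alpha P$, and $\inf_\alpha\hat f^\alpha=-G[P]$. By (3.2) and (E1), applied to $(v-P)^\pm$, we have $|v-P|\le Cr^{2+\theta}\mathcal M$ in $B_{r/2}$. Now (E3) gives $\|v\|_x\le C\mathcal M$. □

### Near $K^-$

Let $F_0[w]=\sup_\alpha\{-\operatorname{tr}(a^\alpha D^2w)-b^\alpha\cdot Dw\}$. This operator is subadditive and positively homogeneous.

For $r\in\mathcal R$ and $z\in rN^{-1/2}\mathbb Z^N$, let $K_{z,r}\subset B_{3r}(z)$ be the union of those balls of $K^-$ that meet $\overline B_{2r}(z)$. Define its potential $q=q_{z,r}$ by
$$F_0[q]=0\ \text{ in }B_{6r}(z)\setminus K_{z,r},\qquad q=1\ \text{ on }K_{z,r},\qquad q=0\ \text{ on }\partial B_{6r}(z).$$
Then $0\le q\le1$ and $F_0[q]\ge0$ in all of $B_{6r}(z)$. Put
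$$\kappa_{z,r}=\inf_{B_{5r}(z)}q,\qquad\varphi_{z,r}=q-\kappa_{z,r}\Big(\frac12-\frac{|\cdot-z|^2}{144r^2}\Big).$$
If $r_*$ is small, then

$$F_0[\varphi_{z,r}]\le-c\,\kappa_{z,r}\,r^{-2}\quad\text{in }B_{6r}(z)\setminus K^-. \tag{3.3}$$

By (E1), $q\le C\kappa_{z,r}$ on $\partial B_{4r}(z)$. The barrier (1.4) then gives $q\le C\kappa_{z,r}(6-|\cdot-z|/r)$ outside $B_{4r}(z)$. So $\varphi_{z,r}^+$ vanishes outside $B_{(6-c_1)r}(z)$ for a universal $c_1>0$. We extend it by zero, and require $\tau\le c_1/2$.

Call $(z,r)$ *active* if $\varphi^+_{z,r}(x)>0$. Let $\kappa(r)$ be the sum of the $\kappa_{z,r}$ over the active pairs with the given $r$. We record three facts.

- The number of active pairs with a given $r$ is bounded, so $\kappa(r)\le C$.
- If $(z,r)$ is active, then $d^-(x)<9r$ and $B_{\tau r}\subset B_{6r}(z)$.
- If $z$ is a lattice point nearest to $x$, then $q_{z,r}=1$ on $K^-\cap B_r$. Moreover either $q_{z,r}\equiv0$ or $(z,r)$ is active, so $\inf_{B_{r/2}}q_{z,r}\le C\kappa(r)$ by (E1).

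The next lemma says that sets of small potential disappear in the limit.

**Lemma 3.2.** *Let $F_n$ be operators of the form $F_0$, with coefficients satisfying (1.2), which converge locally uniformly to an operator $F_\infty(D^2w)$. Let $p_n,q_n\ge0$ be continuous in $B_1(0)$, and let $\varepsilon_n\to0$. Assume that*
$$F_n[p_n]\ge-\varepsilon_n,\qquad F_n[q_n]\ge0,\qquad\inf_{B_{1/2}(0)}p_n\le1,\qquad\inf_{B_{1/2}(0)}q_n\to0 .$$
*Assume also that in $\{p_n>q_n\}$ both functions are $C^2$ and $F_n[p_n]\le\varepsilon_n$. Then, along a subsequence, $p=\liminf_*p_n$ is a continuous solution of $F_\infty(D^2p)=0$, and every $y\in B_1(0)$ is the limit of points $y_n$ with $p_n(y_n)\to p(y)$.*

**Proof.** The last property holds along a subsequence by the compactness theorem for $\Gamma$-convergence [9, Theorem 8.5].

The functions $z_n=(p_n-q_n)^+$ satisfy $z_n\le p_n$ and $\mathcal P^-[z_n]\le\varepsilon_n$. By (E1) they are locally uniformly bounded, and $q_n\to0$ locally in measure. Let $\bar z=\limsup^*z_n$.

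Near any point we can find points at which $q_n\to0$, so $p\le\bar z$. Conversely, fix $y$ and $\eta>0$, and apply Lemma 1.1(a) to $z_n$ and to $-p_n$ along a common subsequence. This gives points at which $\bar z(y)-\eta\le z_n\le p_n\le p(y)+\eta$. Hence $p=\bar z$, and $p$ is continuous. It is a supersolution by stability.

Let a quadratic polynomial $P$ touch $p$ strictly from above at $y_0$. If $p(y_0)=0$, then $D^2P\ge0$ and $F_\infty(D^2P)\le0$. Otherwise choose a small ball $B$ about $y_0$ and $\varepsilon>0$ such that $P>\varepsilon$ on $B$ and $p-P\le-2\varepsilon$ on $\partial B$. Along a subsequence, $\max_{\overline B}(z_n-P)\to0$.

For large $n$, and every $e$ in a fixed small ball about the origin, $z_n-P-e\cdot y$ attains its maximum over $\overline B$ at an interior point where $z_n>0$. At such points $Dz_n$ is bounded and $D^2z_n\le D^2P$. The inequality $\mathcal P^-[z_n]\le\varepsilon_n$ then bounds $D^2z_n$. By the area formula, these points form a set whose measure is bounded below independently of $n$.

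Apply (E2) to $q_n$, divided by a positive number which is at least $\inf_{B_{1/2}(0)}q_n$ and tends to zero. We find one of these points at which $Dq_n\to0$ and $D^2q_n\ge-o(1)I$. Since $F_n[q_n]\ge0$, also $D^2q_n\to0$ there. At that point $Dp_n$ is bounded and $D^2p_n\le D^2P+o(1)I$. So $F_n[p_n]\le\varepsilon_n$ gives $F_\infty(D^2P)\le0$. □

Call $w$ *admissible in $B_r$* if it is continuous there, $|w|\le1$, $F_0[w]\ge-A$, and if outside $K^-$ it is $C^2$ with $F_0[w]\le A$. Such a function may have tall peaks on $K^-$. We therefore measure its distance from affine functions from one side:
$$E(w,r)=\inf\Big\{\inf_{B_{r/2}}(w-T)+r^{2-\sigma/2}(|DT|+A):\ T\text{ affine},\ T\le w\text{ in }B_r\Big\}.$$
The choice $T=-1$ shows that $E(w,r)\le3$.

**Lemma 3.3.** *If $\tau$ and then $r_*$ are small enough, then for $r\in\mathcal R$ and $w$ admissible in $B_r$,*
$$E(w,\tau r)\le\max\{\tau^{2-\sigma}E(w,r),\ C\kappa(r)\}.$$

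**Proof.** Fix $\tau$. If the statement fails for all $r_*$ and $C$, there is a sequence of data, and of numbers $t$, with
$$r\to0,\qquad E(w,r)<t,\qquad\kappa(r)/t\to0,\qquad E(w,\tau r)>\tau^{2-\sigma}t .$$
We omit the index of the sequence. Note that $t\le3\tau^{-2}$.

Choose $T$ for which the expression in the definition of $E(w,r)$ is less than $t$. The affine function $1-T$ is nonnegative in $B_r$ and is at most $2+t$ somewhere in $B_{r/2}$. Hence $w-T\le8+4t$ in $B_r$. With $z$ a lattice point nearest to $x$, set
$$p_n(y)=\frac{(w-T)(x+ry)}t,\qquad q_n(y)=\frac{8+4t}t\,q_{z,r}(x+ry).$$

Then $p_n\le q_n$ on the rescaled set $K^-$. The hypotheses of Lemma 3.2 therefore hold along a subsequence, for the rescaled operators and $\varepsilon_n=Cr^{\sigma/2}$. The limit $p$ is nonnegative and is at most $1$ somewhere in $\overline B_{1/2}(0)$. The operator $F_\infty$ is convex. By Harnack's inequality and (E3), there is an affine $T_0$ with $|DT_0|\le C_3$ and $|p-T_0|\le C_3|y|^2$ for $|y|\le1/4$, where $C_3$ does not depend on $\tau$.

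For large $n$, the affine function $T'=T+t\,(T_0((\cdot-x)/r)-2C_3\tau^2)$ lies below $w$ in $B_{\tau r}$, and $\inf_{B_{\tau r/2}}(w-T')\le3C_3\tau^2t$. Also $|DT'|\le|DT|+C_3t/r$. Thus, for large $n$,
$$E(w,\tau r)\le(3C_3\tau^2+2\tau^{2-\sigma/2})\,t .$$
This is a contradiction if $\tau$ is small. □

Suppose now that $d:=d^-(x)<10r_0$, and put
$$\Gamma=(\ell/d)^kd^{-2}+\sum_{r\in\mathcal R}(\ell/r)^\sigma\kappa(r)\,r^{-2}.$$

**Lemma 3.4.** *If $w$ is $v$, or $\varphi_{z,r}$ for an active pair, then*

$$h^\theta\|w\|_x\le C(h/\ell)^\theta\,\Gamma+Ch^\sigma r_0^{-3}. \tag{3.4}$$

**Proof.** Let $\varrho$ be the largest $r_j$ not exceeding $\tau d/10$. Then $\varrho\in\mathcal R$ and $\varrho\ge\tau^2d/10$. Put
$$\mathcal K=r_0^{\sigma-2}+\max_{r\in\mathcal R}\kappa(r)\,r^{\sigma-2}.$$

The function $v$ is admissible in $B_{r_0}$, and $E(v,r_0)\le3r_0^{2-\sigma}\mathcal K$. For an active pair, $q_{z,r}$ is admissible in $B_{\tau r}$, and $\tau r\ge\varrho$. Taking $T=0$ and using (E1), we find
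$$E(q_{z,r},\tau r)\le C\kappa_{z,r}+Ar^{2-\sigma/2}\le Cr^{2-\sigma}\mathcal K .$$
For $w=v$ or $w=q_{z,r}$, iteration of Lemma 3.3 now gives $E(w,\varrho)\le C\varrho^{2-\sigma}\mathcal K$.

In $B_\varrho$ the function $w$ solves its equation. Choose $T$ nearly optimal in $E(w,\varrho)$. Harnack's inequality bounds $w-T$ in $B_{\varrho/2}$ by $CE(w,\varrho)$, and (E3) gives
$$\|w\|_x\le C\varrho^{-2-\theta}E(w,\varrho)\le Cd^{-\theta-\sigma}\mathcal K .$$
The quadratic part of an active $\varphi_{z,r}$ obeys the same bound.

It remains to compare this bound with $\Gamma$. For $r>0$ and $\kappa\ge0$,

$$(\ell/d)^\theta d^{-\sigma}\kappa\,r^{\sigma-2}\le(\ell/r)^\sigma\kappa\,r^{-2}+\kappa\,(\ell/d)^kd^{-2}. \tag{3.5}$$

To see this, put $X=d/\ell\ge1$ and $Y=r/\ell$. If $Y\le X^{k+1}$, then $Y^{2\sigma}\le X^\theta$ by the choice of $\sigma$, and the first term on the right suffices. Otherwise $d/r\le X^{-k}$. The left side is at most $\kappa(d/r)^{2-\sigma}d^{-2}$, so the second term suffices.

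Apply (3.5) with $\kappa=\kappa(r)\le C$, and also with $\kappa=1$ and $r=r_0$. Since $(h/\ell)^\theta(\ell/r_0)^\sigma r_0^{-2}\le h^\sigma r_0^{-3}$, we obtain (3.4). □

### Proof of Proposition 2.3

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $\{d^+\le3r_0\}$ and to $0$ on $\{d^+\ge9r_0\}$, with $\|\chi\|_{C^3}\le Cr_0^{-3}$. Set $\zeta=\zeta_1+\zeta_2$, where
$$\zeta_1=C_*\chi\sum_{r\in\mathcal R}(h/r)^\theta(v_r-v),$$
$$\zeta_2=C_*(h/\ell)^\theta\Big[\Big(\min\{2,\ell/d^-\}^k-\big(\ell/(10r_0)\big)^k\Big)^++\sum_{r\in\mathcal R}(\ell/r)^\sigma\sum_z\varphi_{z,r}^+\Big].$$
Once $C_*$ is fixed, we take $M_1$ so large that $C_*\sum_{\mathcal R}(h/r)^\theta\le1$ and $C_*(h/\ell)^\theta\le1$. The sums over $r$ are geometric and the sum over $z$ has bounded overlap, so $|\zeta|\le CC_*(h/\ell)^\theta$. There are four cases.

*Case 1: $d^+(x)<2r_0$.* Take $\varphi=\zeta_1$. Near $x$, the function $v+\varphi$ is a convex combination of $v$ and the $v_r$. By (3.1), for small $r_*$,
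$$G[v+\varphi](x)\le C_*h^\theta\sum_{r\in\mathcal R}r^{-\theta}(-\mu_r+Cr\mathcal M)\le C_*h^\theta\big(r_0^{-3}-\tfrac12\mathcal M\big).$$
Also $\|v\|_x+\|\varphi\|_x\le C\mathcal M$, with $C$ independent of $C_*$. So (2.7) holds if $C_*$ is large.

*Case 2: $2r_0\le d^+(x)<10r_0$.* Again take $\varphi=\zeta_1$. By (E3), $\|v\|_{C^{2,2\theta}(B_{r_0})}\le Cr_0^{-3}$. Hence $\|v_r-v\|_{C^2(B_h)}\le Cr^{2\theta}r_0^{-3}$. It follows that $G[v+\varphi](x)\le CC_*h^\theta r_0^{-6}$ and $\|v\|_x+\|\varphi\|_x\le Cr_0^{-6}$, which gives (2.7).

*Case 3: $d=d^-(x)<10r_0$.* Here $\zeta_1=0$ on $\overline B_h$. Let $y\in K^-$ be nearest to $x$, and take
$$\varphi=C_*(h/\ell)^\theta\Big[\frac{\ell^k}{|\cdot-y|^k}-\Big(\frac{\ell}{10r_0}\Big)^k+\sum_{(z,r)\text{ active}}(\ell/r)^\sigma\varphi_{z,r}\Big].$$
Then $\varphi\le\zeta$ on $\overline B_h$, with equality at $x$. By (1.4) and (3.3),
$$G[v+\varphi](x)\le F_0[\varphi](x)+\Lambda\varphi(x)\le C_*(h/\ell)^\theta(C-c\,\Gamma).$$
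The radial term in the bracket satisfies (3.4) by direct computation. With Lemma 3.4 we obtain
$$h^\theta(\|v\|_x+\|\varphi\|_x)\le C(h/\ell)^\theta\Gamma+Ch^\sigma r_0^{-3},$$
where $C$ does not depend on $C_*$. So (2.7) holds if $C_*$ is large.

*Case 4: $d^+(x)\ge10r_0$ and $d^-(x)\ge10r_0$.* Here $\zeta(x)=0$ and $\zeta\ge0$ on $\overline B_h$. Take $\varphi=0$. Then $G[v](x)=0$ and $\|v\|_x\le Cr_0^{-3}$ by (E3), which gives (2.7). □

## 4. Examples

**Example 1** (*Finite differences*). Let $\mathcal G_h$ be a finite set, not necessarily a lattice, and let
$$S(h,x,t,u)=\sup_\alpha\Big\{\sum_{|y-x|\le h}\pi^\alpha_h(x,y)\,(t-u(y))+c^\alpha(x)t-f^\alpha(x)\Big\},$$
where the weights $\pi_h^\alpha$ are nonnegative and bounded for each $h$. Condition (2.4) holds if
$$\sum_y\pi_h^\alpha(x,y)(y-x)=b^\alpha(x)+O(h^{\theta_1}),\qquad\frac12\sum_y\pi_h^\alpha(x,y)(y-x)\otimes(y-x)=a^\alpha(x)+O(h^{\theta_1}).$$
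This includes the scheme of the Introduction. It also includes, for diagonally dominant $a^\alpha$, the stationary Bellman version of Kushner's scheme in [5, Section 3].

Stability is automatic for small $h$. Indeed, by (1.3) and consistency, $\pm C\Psi$ are a supersolution and a subsolution of (2.1) when $C$ is large. For small $\varepsilon$, the map $u\mapsto u-\varepsilon S(h,\cdot,u(\cdot),u)$, acting at the nodes of $\Omega_\delta$, preserves order. It therefore has a fixed point between $-C\Psi$ and $C\Psi$ that equals $g$ at the other nodes. Theorem 2.1 thus applies in every bounded open set.

**Example 2** (*Controlled random walks*). Take $\mathcal G_h=\overline\Omega$ and $\delta\ge h$. Let $\xi$ be uniformly distributed on $\{\pm1\}^N$. For a time step $\rho$ put
$$S(h,x,t,u)=\sup_\alpha\Big\{\frac{t-\mathbb E\,u\big(x+\rho b^\alpha(x)+(2\rho a^\alpha(x))^{1/2}\xi\big)}\rho+c^\alpha(x)t-f^\alpha(x)\Big\}.$$
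This is the dynamic programming equation of a discrete exit time problem. It satisfies (2.2) with $h=C\sqrt\rho$ and (2.4) with $\theta_1=1$. It is stable by the argument of Example 1.

Hence, if (1.1) has a solution in $C(\overline\Omega)$, the values of the walks stopped within distance $M_0h$ of the complement converge uniformly to it. If the walks are stopped within distance $h\log(1/h)$, for instance, their values converge locally uniformly to the generalized solution in every bounded open set.

**Example 3** (*The layer cannot be omitted*). Let $\Omega=(-1,0)\cup(0,1)$, $F[u]=-u''$ and $g=(1-|x|)^+$. The problem has the continuous solution $1-|x|$. The zero function also solves it in the relaxed sense of [5], so strong uniqueness fails.

Use the three-point scheme on $-1+h\mathbb Z$ with $h=2/n$ and $\delta=h/3$. It satisfies (2.2)–(2.4). For even $n$ the origin is a node, and $u^h=1-|x|$. For odd $n$ no node lies within $\delta$ of the origin, and $u^h=0$. So the scheme does not converge, and the condition $\delta\ge M_0h$ in Theorem 2.1(i) is sharp up to the value of the constant.
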